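# Adaptive Group Testing Within a Polylogarithm of the Entropy for Small Dependent or Unknown Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless, zero-error adaptive group testing of $n$ items with an arbitrary joint law, subject to one restriction. Given all the other items, each item is defective with probability at most $\rho=(\ln n)^{-c}$, where $c$ is a large absolute constant. We show that the expected number of tests can be brought within $O(\ln^{60}n)$ of the entropy, however many defectives there are. Consequently, for every family of such laws, the minimax excess of randomized group testing over the entropy equals the minimax redundancy of universal source coding, up to the same additive term. As an application, suppose the items are independent, their risks are at most $\rho$ and sum to at most $\mu$, and only their ranking is known. For $\ln^{200}n\le\mu\le n\rho/4$, the minimax excess has order $\mu^{1/3}\log^{2/3}(n\rho/\mu)$. The results are asymptotic and do not cover constant prevalence.

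## 1 Introduction and Notation

### 1.1 The problem

Let $U\in\{0,1\}^n$ indicate the defective items. Write $Q$ for its law and $\mu$ for the expected number of defectives. A set is *positive* if it contains a defective, and *negative* otherwise. A test reveals the status of one set. An algorithm chooses its tests adaptively and must identify every possible value of $U$. We write $T$ for the number of tests it uses.

Entropy $H$, binary entropy $h$ and relative entropy $D$ are in bits. The outcomes form a prefix code, so $\mathbb ET\ge H(Q)$. With arbitrary yes/no questions, a Huffman tree uses at most $H(Q)+1$ questions on average. We ask how much is lost when only group tests are allowed, and how much more when $Q$ is unknown.

**Condition 1 (Small risks).** *A law $Q$ is $\rho$-small if $Q(U_i=1\mid U_j,\ j\ne i)\le\rho$ almost surely, for every $i$.*

This is a system of linear inequalities in $Q$, so mixing preserves it. In particular, it holds whenever the items are independent with risks at most $\rho$ given some hidden variable, however complicated.

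### 1.2 Main results

**Theorem 1.1.** *There are absolute constants $c,C$ with the following property. Let $n\ge3$ and $\rho=(\ln n)^{-c}$. For every $\rho$-small law $Q$, some deterministic algorithm has*
$$\mathbb ET\le H(Q)+C\ln^{60}n .$$

For a family $\Theta$ of laws, define
$$G(\Theta)=\inf_{\text{algorithms}}\ \sup_{Q\in\Theta}\big(\mathbb E_QT-H(Q)\big),\qquad R(\Theta)=\inf_{Q'}\ \sup_{Q\in\Theta}D(Q\|Q'),$$
where algorithms may be randomized. The quantity $R(\Theta)$ is the minimax redundancy of universal source coding.

**Theorem 1.2.** *With $\rho$ and $C$ as above, every nonempty family $\Theta$ of $\rho$-small laws satisfies*
$$R(\Theta)\le G(\Theta)\le R(\Theta)+C\ln^{60}n .$$

**Theorem 1.3.** *Let $r\le\rho$ and $\ln^{200}n\le\mu\le nr/4$. Let $\Theta$ consist of the independent laws with risks $r\ge p_1\ge\dots\ge p_n\ge0$ and $\sum_ip_i\le\mu$. Then, as $n\to\infty$,*
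$$G(\Theta)=(1+o(1))R(\Theta)\asymp\mu^{1/3}\log_2^{2/3}(nr/\mu).$$

**Example 1.1.** Small *marginal* risks would not suffice in Theorem 1.1. With probability $\rho$, let the items be independently defective with probability $0.99$, and otherwise let none be defective. Each defective must be the only defective in some test. Hence $\mathbb ET\ge0.99\rho n$, whereas $H(Q)\le1+0.09\rho n$.

## 2 Existing Results and Outline

### 2.1 Earlier bounds

The notes [1] search sets of independent items with comparable risks. They end by asking for a bound of the form $\sum_ip_i\log_2(1/p_i)+O(\mu)$. Li et al. [3] obtain $2H+O(\mu)$. Kealy, Johnson and Piechocki [2] obtain $H+3\mu+1+2\sqrt{\mu\log_2(1/(2\theta))}$ after discarding risks below $\theta$. See also [4].

A loss proportional to $\mu$ persists in the sharper analyses of identical items. The optimal nested procedure loses about $0.03$ tests per defective at low prevalence [5]. Allemann's worst-case bound [6] loses $0.187$ per defective. For general correlated laws, Nikpey, Sarkar and Saeedi Bidokhti [7] give bounds of order $H+\mu$.

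Under Condition 1, Theorem 1.1 replaces the loss per defective by a polylogarithmic total loss. This is an improvement once $\mu\gg\ln^{60}n$. It also makes the cost of learning visible, since the excess in Theorem 1.3 is far smaller than $\mu$.

### 2.2 Summary of the method

We make almost every test a fair coin to within $n^{-2}$. Three obstacles arise.

1. Adding an item changes the probability of a test by too much. We obtain finer adjustments from the exponentially small correlations along a chain of overlapping positive sets.
2. Binary search can end with two equally likely candidates. Each is then defective with probability above $1/2$, so no fair test involves them. We break such ties in advance.
3. The items are dependent. We process them in random order, in batches with polylogarithmically many expected defectives, and treat each batch as independent. The adjustment machinery is carried from batch to batch, so its start-up cost is not paid repeatedly.

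Pooling items in different states of knowledge goes back to Sobel and Groll [8]. Overlapping and mixed pools are also used in [6, 9]. The random-order argument adapts the pinning lemma [10, 11], which is used in a related way for parallel sampling in [12]. Theorem 1.2 follows from Theorem 1.1 by the usual minimax argument of universal coding [13]. Cube-root rates for monotone families are familiar from estimation and compression [14, 15].

## 3 Searching with Balanced Tests

We may assume that $n$ is large, since otherwise individual testing suffices. Put $L=\lceil\ln n\rceil$ and
$$K=L^5,\quad m=L^{11},\quad N=L^{22},\quad M=L^{28},\quad \eta=L^{-21},\quad \zeta=L^{-25},\quad s=\lceil13\log_2L\rceil .$$
Then $s3^s\eta=o(1)$. The constant $c\ge200$ is fixed in Lemma 3.6, and no implied constant depends on it. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(L^2)}$.

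We use the following bound repeatedly. If adapted variables $\xi_i\in[0,b]$ have conditional means at most $a_i$, then w.h.p.
$$\sum_{i\le t}\xi_i\le1.05\sum_{i\le t}a_i+bL^2\qquad\text{for all }t. \tag{1}$$
This is the maximal inequality for the supermartingale $\exp\big(\sum_{i\le t}(\xi_i-1.05a_i)/(20b)\big)$.

### 3.1 Sets of bounded ratio

**Definition 3.1 (Batch scheme).** A batch scheme partitions the items into batches $I_1,I_2,\dots$ and assigns weights $p_i\in[n^{-2},\rho]$. The batch $I_g$ and its weights are functions of the values of $U$ on $I_1\cup\dots\cup I_{g-2}$. The *working law* is
$$P(u)=\prod_ip_i^{u_i}(1-p_i)^{1-u_i}.$$
The *mass* of a set is $w(A)=\sum_{i\in A}p_i$. A batch is *regular* if its mass is at most $3M$ and, unless it is the last batch, at least $M$.

The algorithm works on at most two consecutive *open* batches, with all earlier batches known. Under $P$, the items of the open batches are then independent before testing. Independence statements below refer to these items.

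Until Section 3.6, probabilities are under $P$, conditioned on all outcomes so far. We write $\mathbb P(A)$ for the current probability that $A$ is positive, and put
$$\pi(A)=1-\prod_{i\in A}(1-p_i),\qquad \ell(A)=-\ln(1-\mathbb P(A)).$$
A set is *light* if $\mathbb P(A)\le\frac12-\eta$. It is *fair* if it is light and $\mathbb P(A)\ge\frac12-2\eta$. A test is *balanced* if both outcomes have probability within $n^{-2}$ of $\frac12$.

Following the bounded ratio condition of [1, 2], split each batch into at most $3L$ *bins*. The weights in a bin lie in an interval $[v,2v]$ with $v\le\rho$. An unknown item is *free* if it has its prior law and is independent of all other items.

**Definition 3.2 (Clauses and reservoirs).** A *clause* is a subset $B$ of a bin, of mass at most $1$, whose items are independent of the rest and have their prior law conditioned on $B$ being positive. A *reservoir* is a clause divided into ordered blocks of $K$ items. It is *large* if it has at least $N$ blocks. A *prefix* is a union of initial blocks.

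For a subset $A$ of a clause $B$,
$$\mathbb P(A)=\pi(A)/\pi(B)\le4|A|/|B|. \tag{2}$$
If we learn that $A$ is negative, then $B\setminus A$ is a clause. If we learn that $A$ is positive, then $A$ is a clause and $B\setminus A$ is free. In either case we replace $B$ by the new clause. The prefix probabilities of a large reservoir rise from $0$ to $1$ in steps of at most $4/N=o(\eta)$.

**Definition 3.3 (Chains).** A *chain* consists of sets $E_1,\dots,E_L$ with masses in $[0.2,0.31]$ and single items $y_1,\dots,y_{L-1}$, called *links*. These are disjoint and lie in one bin. They are independent of the rest, and have their prior law conditioned on every set $\{y_{j-1}\}\cup E_j\cup\{y_j\}$ being positive, with $y_0$ and $y_L$ omitted.

A *panel* consists of $L^4$ disjoint chains. A *chunk* is a subset of some $E_j$ with at least $K$ items and mass $O(\eta)$.

Given the values of the links, the sets $E_j$ are independent, and each is free or a clause. Since $e_j:=\pi(E_j)\in[0.18,0.31]$, every chunk $V$ satisfies
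$$\pi(V)\le\mathbb P(V)\le6\pi(V). \tag{3}$$
This remains true given the status of one other, disjoint, chunk.

### 3.2 Trimming a test

**Lemma 3.1.** *For every chain and every $\gamma\in[n^{-5},\zeta^3]$, there are disjoint chunks $V,V'$ of mass $O(\zeta)$ such that*
$$\Gamma:=\ell(V\cup V')-\ell(V)-\ell(V')\quad\text{satisfies}\quad\gamma\le|\Gamma|\le2\gamma .$$

*Proof.* Identify each set or link with the indicator that it is positive. We claim that for disjoint $V\subset E_1$ and $V'\subset E_j$,
$$|\mathrm{Cov}(V,V')|=c_j\,\pi(V)\pi(V'),\qquad c_1\asymp1,\qquad c_{j+1}/c_j\asymp v. \tag{4}$$

The links form a Markov chain, and each is defective with probability of order $v$. The odds of $y_i$ given $y_{i-1}=1$ have order $v$. Given $y_{i-1}=0$, they are larger by the factor $1/e_i\in[3,6]$. Thus the regression coefficient of $y_i$ on $y_{i-1}$ has absolute value of order $v$.

For $j\ge2$, the indicators $E_1,y_1,\dots,y_{j-1},E_j$ also form a Markov chain. The probability of $E_j$ is $e_j$ given $y_{j-1}=1$, and $1-O(v)$ given $y_{j-1}=0$. The same holds for $E_1$ given $y_1$. Regression coefficients multiply along a binary Markov chain. Hence $|\mathrm{Cov}(E_1,E_j)|$ has order $v$ for $j=2$, and changes by a factor of order $v$ when $j$ increases by one. Moreover,
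$$\mathrm{Cov}(V,V')=\frac{\pi(V)\pi(V')}{e_1e_j}\,\mathrm{Cov}(E_1,E_j).$$
For $j=1$, the covariance is $\pi(V)\pi(V')(\theta-\theta^2)$, where $\theta=\mathbb P(E_1)/e_1\in[3,6]$. This proves (4).

For chunks we have
$$e^{-\Gamma}=1+\frac{\mathrm{Cov}(V,V')}{(1-\mathbb P(V))(1-\mathbb P(V'))},$$
so $|\Gamma|=(1+o(1))c_j\pi(V)\pi(V')$.

Start with $|V|=|V'|=K$, and add one item to each until a mass reaches $\zeta$. Then $|\Gamma|$ moves from $O(c_jK^2v^2)$ to order $c_j\zeta^2$, by factors $1+o(1)$. The ranges for consecutive $j$ overlap, because $K^2v=o(\zeta^2)$. Since $c_L=o(n^{-5})$, they cover the required interval. □

**Lemma 3.2.** *Let $A$ be fair and independent of a given panel. The panel contains a set $Z$, called a trim, such that testing $A\cup Z$ is balanced. The trim has mass $O(\eta)$ and consists of at most $L^4$ disjoint chunks, at most two in each chain.*

*Proof.* For each power of two $\gamma\in[n^{-5},\zeta^3]$, apply Lemma 3.1 to $L^2$ new chains. This uses at most $8L^3$ chains. In each, choose one of $\emptyset,V,V',V\cup V'$ independently and uniformly. Let $S$ be the sum of the values of $\ell$ on the chosen sets. Then $0\le S=O(L^3\zeta)=o(\eta)$.

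The characteristic function of one summand at $\xi$ has modulus at most
$$\tfrac12\left|\cos\tfrac{\xi\ell(V)}2\right|+\tfrac12\left|\cos\tfrac{\xi(\ell(V)+\Gamma)}2\right|.$$
This is bounded away from $1$ when $\frac12\le|\xi\Gamma|\le2$. So the characteristic function $\phi$ of $S$ satisfies $|\phi(\xi)|\le e^{-\Omega(L^2)}$ for $\zeta^{-3}\le|\xi|\le n^4$.

Add to $S$ an independent centred Gaussian of standard deviation $n^{-3}$, and let $f$ be the density of the sum. Fourier inversion gives
$$\|f'\|_\infty\le\frac1{2\pi}\int|\xi|\,|\phi(\xi)|\,e^{-\xi^2/(2n^6)}\,d\xi\le\zeta^{-6}.$$
Almost all the mass of $f$ lies in $[-\eta,\eta]$, so $f(x_0)\ge2$ for some $|x_0|\le\eta$. Therefore $f(x)\ge1$ whenever $|x-x_0|\le\zeta^6$. Each such $x$ is within $n^{-2}$ of a possible value of $S$, since otherwise $f(x)\le n^3e^{-n^2/2}$.

As $A$ is fair, $\tau:=\ln2-\ell(A)$ lies in $[1.9\eta,4\eta]$. In an unused chain, grow a set $V_0\subset E_1$ one item at a time. Each step changes $\ell(V_0)$ by $O(v)=o(\zeta^6)$, so we can arrange that $|\tau-\ell(V_0)-x_0|\le\zeta^6$. Then $w(V_0)\asymp\eta$, so $V_0$ is a chunk.

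Choose sets realizing a value of $S$ within $n^{-2}$ of $\tau-\ell(V_0)$, and let $Z$ be their union with $V_0$. By independence, $|\ell(A\cup Z)-\ln2|\le n^{-2}$. □

### 3.3 Finding the status of a light set

A *kit* consists of $m$ reservoirs and $L^5$ panels, called its *pieces*. One kit is in service at a time. Procedures *borrow* pieces and later return them, although a panel may instead be *spoiled*. The *available* pieces are the large reservoirs and unspoiled panels that are not on loan.

The algorithm *fails* if a required piece is unavailable, or if a kit would serve more than $L^{13}$ tests. Failure causes a restart, described in Section 3.5, and never a wrong answer. Chains are built with $w(E_j)\ge0.29$, and each trim removes mass $O(\eta)$. Their masses therefore stay in the range of Definition 3.3.

**Algorithm 1: Half($A$)**

**Data:** A fair set $A$, disjoint from the available pieces.
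**Result:** The status of $A$.

1. Put $A_1=A$. For $j=1,\dots,s$:
   - If $j\ge2$, borrow a reservoir and choose a prefix $A_j$ such that $A_j\cup Z_1\cup\dots\cup Z_{j-1}$ is fair.
   - Borrow a panel, take a trim $Z_j$ for this fair set, and test $A_j\cup Z_1\cup\dots\cup Z_j$.
   - If the outcome is negative, then $A_j$ and all the trims are negative, and $A_1,\dots,A_{j-1}$ are positive. Return the pieces and stop.
2. If all $s$ outcomes are positive, a *jam* has occurred. Spoil the $s$ panels, and call Ask on each chunk of the trims. Now $A_j$ is positive if $Z_1,\dots,Z_j$ are negative, and otherwise nothing has been learned about $A_j$.
3. Return the reservoirs. If $Z_1$ is positive, call Ask($A$).

**Algorithm 2: Ask($X$)**

**Data:** A light set $X$, disjoint from the available pieces.
**Result:** The status of $X$.

1. If $X$ is fair, call Half($X$) and stop.
2. Borrow a reservoir until the end of the call. Choose a prefix $F$ such that $X\cup F$ is fair, and call Half($X\cup F$). If the answer is negative, stop.
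3. If $X$ is still light, call Ask($X$) and stop.
4. Otherwise find the status of $F$. If $F$ is light, call Ask($F$). If not, call Half($F'$) on a fair prefix $F'\subsetneq F$, followed by Ask($F\setminus F'$) if $F'$ is negative.
5. If $F$ is negative, then $X$ is positive. If $F$ is positive, call Ask($X$) again.

**Lemma 3.3.** *Until a failure, all steps are well defined and all tests are balanced. When a call ends, its outcomes are together logically equivalent to the status of its argument, the statuses of some reservoir prefixes, and the statuses of some chunks. Chunks of unspoiled panels are negative.*

Thus the available pieces remain independent reservoirs and panels. Outside the borrowed pieces, a call has exactly the effect of conditioning on its answer.

*Proof.* We use induction over the run. The logical equivalence follows by inspecting each exit of the two algorithms. In each case, a positive union is either implied by a part known to be positive, or reduced to one part because the rest is negative. In particular, the repeated calls in Step 3 of Half and Step 5 of Ask see their arguments with the original probabilities. It remains to check the other choices.

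In Half, suppose that $A_1,\dots,A_j$ each had probability at least $1/3$ when the call began. They were then independent of one another and of the panels. Given any values of the panel items, the first $j$ tests are all positive with probability between $3^{-s}$ and $1$.

By (3), the union of the trims therefore has current probability $O(s3^s\eta)=o(1)$. So the next prefix exists and has probability at least $1/3$. The same comparison shows that each chunk asked after a jam has probability $O(3^s\eta)$, given the earlier answers. It is therefore light.

In Ask, let $x,f,u$ be the probabilities of $X,F,X\cup F$ before the call to Half in Step 2. Reaching Step 4 requires $x/u>\frac12-\eta$, and hence $x\ge\frac14-2\eta$. The new probability of $F$ is
$$\frac fu=\frac{u-x}{u(1-x)}\le\frac23+O(\eta)\le0.7. \tag{5}$$
Each block now has probability at most $9/N$, so $F'$ exists when needed. If $F'$ is negative, then $F\setminus F'$ is negative with probability at least $0.3/(\frac12+2\eta)$, so it is light. □

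The *children* of a call to Ask are the calls to Ask made directly by it or by its own calls to Half. Calls made from outside Algorithms 1 and 2 have depth $0$.

**Lemma 3.4.** *W.h.p. the following hold during the service of a kit, up to any failure. The depth is at most $L^2$. Any $t$ consecutive calls of depth $0$ use $O(t+L^9)$ tests. Fewer than $L^5/2$ panels are spoiled.*

*Proof.* A call to Ask makes at most two calls to Half. These make at most $2s$ tests directly, with conditional mean at most $5$. Their expected number of jams is at most $2(\frac12+n^{-2})^s\le3L^{-13}$.

The call has at most $L^5$ children. By (5), their conditional mean number is at most
$$\tfrac12(1+0.7)+3L^{-13}(sL^4+1)\le0.9 .$$
A call of depth $0$ thus has a descendant at depth $d$ with probability at most $0.9^d$. There are at most $L^{13}+1$ calls of depth $0$, which gives the depth bound.

Calls of a fixed depth do not overlap in time, so (1) applies to them. Take a union bound over the depth and the starting call. If $n_d$ counts the depth-$d$ descendants of the $t$ calls, then
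$$n_{d+1}\le0.945\,n_d+L^7 .$$
Hence $\sum_dn_d=O(t+L^9)$. Applying (1) at each depth to the direct tests gives the second claim. Applying it to the jams gives $O(L^4)$ jams in all, each spoiling $s=o(L)$ panels. □

### 3.4 Finding a single defective

Only light sets can be asked. To avoid a final tie, we make some candidates more likely than the others.

**Algorithm 3: Finish($B$)**

**Data:** A clause $B$ with $|B|\ge K$, outside the kit in service.
**Result:** A defective in $B$, with all other items of $B$ known or free.

1. While $|B|\ge20K$, Ask a subset of size $\lceil|B|/20\rceil$ and update $B$.
2. For $j=1,\dots,L^2$, choose $S\subset B$ of size $\lceil K/(100j^2)\rceil$. Borrow a reservoir, take a prefix $F$ of probability $f\in[0.02,0.03]$, and Ask $S\cup F$.
   - If the answer is negative, delete $S$ from $B$ and return the reservoir.
   - If it is positive, *mark* the items of $S$ and go to Step 3.

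   Fail if every attempt is negative.
3. Split $B$ into $|S|$ groups of nearly equal size, each with one marked item. While the smallest set known to be positive has $t\ge20$ groups, Ask the union of $\lfloor t/10\rfloor$ of them. Keep these groups if the answer is positive, and the others otherwise.
4. Set aside one marked item of the remaining groups. Ask their other items singly, marked ones first, until a defective appears. If none does, the item set aside is defective.
5. If the defective is unmarked, let $S'$ be the unknown part of $S$. Borrow another reservoir, take a prefix $F'$ of probability in $[1/K,2/K]$, and Ask $S'\cup F'$. If the answer is positive, Ask every item of $S'$ singly.
6. Return the reservoirs.

**Lemma 3.5.** *Finish asks only light sets and, unless it fails, has the stated result. Step 2 exhausts its attempts with probability at most $0.98^{L^2}$. Finish makes $O(K)$ calls to Ask, with conditional mean $O(\log|B|)$.*

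*Proof.* Step 2 deletes at most $0.02K$ items, so (2) shows that the sets in Steps 1 and 2 are light. Each attempt is positive with probability at least $0.02$. After a success at attempt $j$, there are at least $20$ groups. Each has between $90$ and $O(j^2)$ unmarked items.

In Steps 3 and 4, sum over the reservoir containing $F$. This multiplies the weight of a configuration of $B$ by $1$ if $S$ is positive, and by $f$ otherwise. Configurations with two or more defectives have total probability $O(Kv)=o(1)$.

Up to an error $o(1)$, there is thus a single defective, lying in the current positive set. Item $i$ has relative weight $p_i$ if marked, and $fp_i$ otherwise. The group weights differ by a factor of at most $2.1$, so the sets in Step 3 are light.

At least two groups remain in Step 4. A marked item asked there has probability at most $2/(2+1+180f)+o(1)<1/3$. An unmarked item has probability at most $2f+o(1)$, because of the item set aside.

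The defective found explains every positive answer except possibly $S\cup F$. In Step 5, $\mathbb P(S')=O(Kv)$, so $\mathbb P(S'\cup F')=O(1/K)$. After a positive answer, the prior on $S'$ is reweighted by a factor in $[1/(50K),1]$. Each of its items then has conditional probability $O(Kv)$ and is light. Once $S'$ is known, each remaining positive union is either explained or reduced to a positive prefix.

Steps 1 and 3 make $O(\log|B|)$ calls. Steps 2 and 4 make $O(j^2)$ calls, where $j$ has a geometric tail. Step 5 makes $O(1)$ calls on average and at most $K$. □

### 3.5 Counting in rounds

Call a bin *rich* if its free items have mass at least $L^{13}$. A kit is *built* from a rich bin as follows.

- For a reservoir, Ask free sets of mass in $[0.3,0.31]$ and size divisible by $K$, until one is positive.
- Start each chain in the same way. To extend it, choose an item $y$ of its last set $E_j$ and a free set $E$ of mass in $[0.3,0.31]$. Ask $\{y\}\cup E$. If the answer is positive, $y$ leaves $E_j$ to become a link, and $E_{j+1}=E$. Otherwise delete $y$ and try again.

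Allow $L^2$ attempts for each of the $m+L^{10}$ positive answers, and fail if they run out. Every set asked is light and is positive with probability at least $1/4$. Building uses free mass less than $L^{13}$.

The algorithm runs in *epochs*. An epoch opens the first unknown batch as its *current* batch. It builds a first kit there, using a plain test in place of each Ask. It then repeats the following round.

**Algorithm 4: One round**

**Data:** A new kit, now put in service, and the previous kit, if any.
**Result:** The next kit.

1. *Dismantle the previous kit.* Ask all its links, and then Finish each remaining clause.
2. *Advance the old batch*, if there is one with unknown items. Choose one of its bins with unknown items. If there are fewer than $K$, Ask each. Otherwise Ask the set of all of them if its mass is at most $0.31$, or a subset of mass in $[0.3,0.31]$ if not. Finish this set if it is positive.
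3. *Build the next kit* in the current batch. If that batch has no rich bin, first make it the old batch and open the next one. Fail if this requires opening a batch while the previous old batch is not fully known.
4. *Use up the kit in service.* While it has more than $L^{10}$ large reservoirs, borrow one, Ask the first tenth of its blocks (rounded down), and return it.

The links in Step 1 have conditional probability $O(v)$, so they are light. Once they are known, what remains of the previous kit consists of free items and disjoint clauses. Each clause is a reservoir, the remainder of a set $E_j$, or a positive chunk, so it has at least $K$ items. After Step 1, all unknown items of the old batch are free.

An epoch ends at a failure, or when a kit is needed and the last batch is current but has no rich bin. We then identify the open batches by ordinary repeated binary search. This costs at most $2L(d+1)$ tests for a batch with $d$ defectives. If batches remain, a new epoch starts. If an irregular batch is ever opened, we instead test all unknown items singly and stop.

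**Lemma 3.6.** *If $c$ is a sufficiently large absolute constant, each epoch ends in failure with conditional probability $e^{-\Omega(L^2)}$.*

*Proof.* Every completed round after the first finds a defective, so there are $O(n)$ rounds. It suffices to exclude each cause of failure w.h.p. in one round or batch. The limits on attempts are met w.h.p., and Lemma 3.4 rules out a shortage of panels.

*Number of tests.* The previous kit has at most $L^{10}$ links. It has $O(L^{10})$ clauses that are large reservoirs or come from panels, and finishing each takes $O(L)$ calls on average. Its other clauses number at most $m$ and have size at most $NK$. Each takes $O(\log L)$ calls on average.

Step 2 makes $O(K)$ calls, and building makes $O(m)$ on average. By (1) and Lemma 3.4, Steps 1–3 use at most $C_1m\ln L$ tests w.h.p., where $C_1$ does not depend on $c$.

Each call in Step 4 shrinks a reservoir by a constant factor. That step therefore makes $O(mL)$ calls, and the round uses $O(L^{12})<L^{13}$ tests.

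*Supply of reservoirs.* Suppose that after $t$ tests of the round, $k$ reservoirs have ceased to be large. They began as independent clauses with $\pi\ge1/4$. The outcomes imply that each contains a specified positive subset with $\pi\le NK\rho$. A sequence of $t$ balanced outcomes has probability at least $3^{-t}$, so
$$3^{-t}\le(4NK\rho)^k\le L^{-(c-28)k}.$$
Choose $c$ so that $t\le C_1m\ln L$ forces $k\le m/2$. By the depth bound, only $O(sL^2)$ reservoirs are on loan at once. So there is no shortage in Steps 1–3.

A call in Step 4 starts with at least $L^{10}$ available reservoirs. It uses $O(L^9)$ tests, and borrows at most one reservoir before each. So there is no shortage there either.

*The old batch.* When Step 2 first treats a batch, its unknown items are free and have mass at most $4L^{14}$. W.h.p. they include $O(L^{14})$ defectives. Each use of Step 2 finds a defective, clears mass at least $0.3$, or empties a bin. Thus $O(L^{14})$ rounds finish the batch.

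The current batch, unless it is the last, starts with mass at least $M$. It loses less than $L^{13}$ of free mass per kit. It therefore has a rich bin for at least $L^{15}/2$ rounds, which is long enough. □

### 3.6 Counting the total number of tests

**Proposition 3.7.** *For every batch scheme, the deterministic algorithm above satisfies, for every law $Q$,*
$$\mathbb E_QT\le H(Q)+O(LM)\big(1+D(Q\|P)\big)+n\,Q(\text{some batch is irregular}).$$

*Proof.* The law $P$ has full support, so the algorithm is correct on every input. Let $W$ count the tests not made by Half. Since the outcomes determine $U$,
$$P(U)\le(\tfrac12+n^{-2})^{T-W}.$$
Also $\log_2(1/P(U))\le3nL$. It follows that
$$T\le\log_2(1/P(U))+1+W. \tag{6}$$

Let $J$ be the number of epochs, and let $d_g$ be the number of defectives in batch $g$. Put $Y=\sum_g(d_g-10M)_+$, summed over regular batches. Each epoch spends at most $2L^{13}$ tests on its first kit, and searches at most two batches at its end. Hence
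$$W\le O(LM)\,J+2LY+n\,\mathbf 1\{\text{some batch is irregular}\}.$$

Lemma 3.6 gives $\mathbb E_Pe^J=O(1)$. Given the earlier batches, a regular batch satisfies
$$\mathbb E_Pe^{(d_g-10M)_+}\le1+e^{3(e-1)M-10M},$$
so $\mathbb E_Pe^Y=O(1)$ as well.

For any random variable $\Xi$, Jensen's inequality gives
$$\mathbb E_Q\Xi\le(\ln2)D(Q\|P)+\ln\mathbb E_Pe^{\Xi}.$$
Apply this to $J$ and $Y$, and take expectations in (6). □

## 4 Dependent Items

Let $U$ have a $\rho$-small law $Q$, and let $\sigma$ be an independent uniform ordering of the items. Let $\mathcal F_t$ record the first $t$ items and their values. For each remaining item, put
$$q_i(t)=Q(U_i=1\mid\mathcal F_t)\le\rho,\qquad p_i(t)=\max\{q_i(t),n^{-2}\},$$
with $q_i(t)=0$ on histories of probability zero.

Let $\bar h(t)$ and $\bar p(t)$ be the averages of $h(q_i(t))$ and $p_i(t)$ over the remaining items, and put $\bar h(n)=0$. The chain rule gives
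$$H(Q)=\sum_{t<n}\mathbb E\bar h(t). \tag{7}$$
The next item is uniform, and conditioning reduces entropy. Hence $\bar h(t)$ is a supermartingale.

Put $t_{-1}=t_0=0$. While $t_{g-1}<n$, define
$$b_g=\min\big\{\lceil2M/\bar p(t_{g-2})\rceil,\ n-t_{g-1}\big\},\qquad t_g=t_{g-1}+b_g .$$
Batch $g$ consists of positions $t_{g-1}+1,\dots,t_g$, with weights $p_i(t_{g-2})$. For each fixed $\sigma$ this is a batch scheme. Call its working law $P_\sigma$.

**Lemma 4.1.** *We have $\mathbb E_\sigma D(Q\|P_\sigma)=O(ML^2)$. The probability that some batch is irregular is at most $ne^{-\Omega(M)}$.*

*Proof.* The $t_g$ are stopping times, and both $t_{g-1}$ and $t_g$ are determined at time $t_{g-2}$. Write $\mathbb E_g$ for expectation given $\mathcal F_{t_{g-2}}$. Under this conditioning, batch $g$ is a uniform $b_g$-subset of the remaining items.

Its mean mass is at most $2M+1$, and is at least $2M$ unless the batch is the last. Chernoff bounds remain valid for sampling without replacement [16], which gives the second claim.

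For $q\le\rho$ and $p=\max\{q,n^{-2}\}$,
$$-q\log_2p-(1-q)\log_2(1-p)\le h(p)\le h(q)+h(n^{-2}).$$
So batch $g$ contributes at most $b_g(\bar h(t_{g-2})+h(n^{-2}))$ to the conditional mean of $\log_2(1/P_\sigma(U))$. By the supermartingale property, it contributes at least $b_g\mathbb E_g\bar h(t_g)$ to (7).

Put $a(t)=\bar h(t)+n^{-2}$. Since $nh(n^{-2})\le1$,
$$\mathbb E_\sigma D(Q\|P_\sigma)\le1+\mathbb E\sum_gb_g\big(a(t_{g-2})-\mathbb E_ga(t_g)\big). \tag{8}$$

For $p\ge n^{-2}$ we have $h(p)\le4Lp$. Hence $a(t)\le5L\bar p(t)$, and $b_g\le15ML/a(t_{g-2})$. Each bracket in (8) is nonnegative. Using $1-x\le-\ln x$, the $g$th term is therefore at most
$$15ML\;\mathbb E_g\ln\frac{a(t_{g-2})}{a(t_g)} .$$
These logarithms telescope, separately over even and odd $g$. Since $n^{-2}\le a(t)\le2$, their sum is at most $2\ln(2n^2)$. □

*Proof of Theorem 1.1.* Apply Proposition 3.7 for each $\sigma$, and average using Lemma 4.1. The expected excess over $H(Q)$ is $O(M^2L^3)=O(L^{59})$. Some fixed ordering does at least as well as the average. □

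## 5 Unknown Risks

### 5.1 An arbitrary family

*Proof of Theorem 1.2.* Let $\bar T(u)$ be the mean cost of a randomized algorithm on input $u$. The inequalities of Kraft and Jensen give $\sum_u2^{-\bar T(u)}\le1$. Choose a law $Q'$ with $Q'(u)\ge2^{-\bar T(u)}$ for all $u$. Then $\mathbb E_QT-H(Q)\ge D(Q\|Q')$ for every $Q$, which proves the lower bound.

There are finitely many deterministic algorithms that never repeat a test. By the minimax theorem,
$$G(\Theta)=\sup_\lambda\ \min_{\text{algorithms}}\Big(\mathbb E_{Q_\lambda}T-\sum_Q\lambda(Q)H(Q)\Big),$$
where $\lambda$ ranges over finitely supported distributions on $\Theta$, and $Q_\lambda$ is the corresponding mixture. This mixture is $\rho$-small, so Theorem 1.1 applies to it. Finally, for every $Q'$,
$$H(Q_\lambda)-\sum_Q\lambda(Q)H(Q)=\sum_Q\lambda(Q)D(Q\|Q_\lambda)\le\sum_Q\lambda(Q)D(Q\|Q'). \tag{9}$$
Hence the left side of (9) is at most $R(\Theta)$. □

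### 5.2 When only the ranking is known

We use one external result [17, Theorem 2.7.5]. For any probability measure on the line and any $\varepsilon\in(0,1]$, the monotone functions into $[0,1]$ can be covered by $e^{O(1/\varepsilon)}$ brackets of $L^2$-width $\varepsilon$. Here a bracket is the set of functions lying between a given lower and upper function.

*Proof of Theorem 1.3.* Put $J=\lfloor\log_2(nr/\mu)\rfloor\ge2$. We show that $R(\Theta)\asymp\mu^{1/3}J^{2/3}$. This dominates $\ln^{60}n$, so Theorem 1.2 then finishes the proof.

*Upper bound.* Put $n_0=\lceil\mu/r\rceil$. Split the indices into $B_0=[1,n_0]$ and the ranges $B_j=(2^{j-1}n_0,2^jn_0]$, truncated at $n$. There are $O(J)$ ranges.

For a law in $\Theta$, let $w_j=|B_j|\max_{i\in B_j}p_i$ and $k_j=\lfloor w_j^{1/3}\rfloor+1$. We have $w_0\le2\mu$. For $j\ge1$, monotonicity gives $w_j\le2\sum_{i\in B_{j-1}}p_i$. Thus $\sum_jw_j\le4\mu$.

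Apply the bracketing bound to $i\mapsto(p_i|B_j|/k_j^3)^{1/2}$, with the uniform measure on $B_j$ and $\varepsilon=1/k_j$. Taking upper functions and truncating gives a list of $e^{O(k_j)}$ vectors, depending only on $j$ and $k_j$. One of them satisfies
$$p_i\le q_i\le\tfrac12,\qquad\sum_{i\in B_j}(\sqrt{q_i}-\sqrt{p_i})^2\le k_j .$$
The relative entropy of Bernoulli$(p_i)$ from Bernoulli$(q_i)$, in nats, is at most
$$\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le8(\sqrt{q_i}-\sqrt{p_i})^2 .$$

Define $Q'$ independently on each range: choose $k\ge1$ with probability $2^{-k}$, and then choose a product law uniformly from the list for $k$. Every $Q\in\Theta$ has
$$D(Q\|Q')=O\Big(\sum_jk_j\Big)=O(J+\mu^{1/3}J^{2/3})=O(\mu^{1/3}J^{2/3}).$$

*Lower bound.* Put $k=\lfloor(\mu/J)^{1/3}/100\rfloor$ and $\nu=\mu/(Jk)$. For $j\le J$ and $i\le k$, in lexicographic order, take a segment of $\lfloor\nu2^{j-1}/r\rfloor$ items. Give them the common risk
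$$r2^{-j}\Big(2-\frac{2i-\beta_{ji}}{2k}\Big),$$
where the $\beta_{ji}$ are independent uniform bits. The segments use at most $n$ items, and any remaining items get risk zero. The risks are nonincreasing and sum to at most $\mu$, so every resulting law lies in $\Theta$.

Given its bit, the number of defectives in a segment has variance at most $\nu$. Its two possible means differ by at least $\nu/(8k)$. By Chebyshev's inequality, the count determines the bit with error probability at most $256k^2/\nu<0.01$.

By Fano's inequality and independence of the segments, the mutual information between the bits and $U$ is at least $Jk/2$. This information is the left side of (9), so $R(\Theta)\ge Jk/2$. □

## 6 Discussion

When conditional risks are polylogarithmically small, group tests compress as well as arbitrary yes/no questions, up to a polylogarithmic additive term. This holds whether the law is known or only known to lie in a family. We have not optimized the exponents, and we make no claim about running time or practical population sizes.

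Two questions remain. The first is whether Theorem 1.1 holds with $\rho$ a small absolute constant. Our trims and tie-breaking both need polylogarithmically many items in one test, which a balanced test cannot contain at constant prevalence. Some cap is necessary, since individual testing is optimal for independent risks above $(3-\sqrt5)/2$ [18]. The second is whether the additive term for dependent laws can be reduced to $O(\log n)$.
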